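# Two sharp curvature thresholds for strain-minimizing hyperbolic embedding of networks in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hydra method of Keller-Ressel and Nargang minimizes hyperbolic strain over Lorentz space, but uses all $n^2$ distances of a network. We determine when this guarantee can be approximated in time $O(n^{2-\delta})$, for some $\delta>0$, on sparse unweighted networks. Fix the dimension $d\ge2$ and the curvature $-\kappa$, and consider networks with $\sqrt\kappa\cdot\text{diameter}\le\beta\ln n$. Approximating the minimal strain within a fixed factor in $(1,\sqrt2)$ is possible if and only if $\beta<1$. Approximating it up to a fixed fraction of the strain of the zero configuration is possible if and only if $\beta<3$. The algorithms are randomized, and time is counted in arithmetic operations. The lower bounds assume the Orthogonal Vectors hypothesis.

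## 1. Introduction

Hyperbolic embeddings are widely used to visualize networks and to estimate their path lengths. Among the available methods, `hydra` [10] has an unusual guarantee: one Eigendecomposition yields a global minimizer of the strain functional. However, it needs the full distance matrix, and [10] ends with the problem of making strain minimization feasible for networks on which quadratic time is too expensive. The landmark method `L-hydra` [11] is much faster, but it solves a two-stage problem that ignores all distances between non-landmarks. Here, we ask how much of the original guarantee any subquadratic method can keep. For fixed curvature $-\kappa$ and dimension $d\ge 2$, the answer on sparse unweighted networks is governed by the ratio of $\sqrt\kappa\cdot\text{diameter}$ to $\ln n$. If it is bounded by a constant below $1$, adaptively chosen landmarks achieve vanishing relative error. If it is bounded by a constant below $3$, they achieve an error that vanishes in comparison with the norm of the transformed distance matrix. Under the Orthogonal Vectors hypothesis, we show that neither constant can be improved by any algorithm.

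## 2. Strain-Minimizing Embeddings of Networks

### 2.1 Hyperbolic strain

A *network* is a connected, unweighted, undirected simple graph with $n$ nodes, $m$ edges and shortest-path distances $d_{uv}$. It is *sparse* if $m\le n\ln n$. We fix $\kappa>0$ and the dimension $d$, and write
$$s=\sqrt\kappa,\qquad k=d+1,\qquad A=[\cosh(s\,d_{uv})].$$
Let $J=\operatorname{diag}(1,-1,\dots,-1)$, and let $\mathcal L_d=\{XJX^\top: X\in\mathbb R^{n\times k}\}$ be the set of Lorentzian Gram matrices. Define
$$\operatorname{Strain}(X)=\|A-XJX^\top\|_F,\qquad \tau=\min_X\operatorname{Strain}(X).$$
In particular, $\operatorname{Strain}(0)=\|A\|_F$. As in [10, Thm. 3.2], the rows of $X$ range over all of Lorentz space. We do not consider their subsequent projection to the Poincaré ball.

A nearest element of $\mathcal L_d$ to any symmetric matrix is obtained by keeping its largest Eigenvalue, if positive, and its $d$ smallest Eigenvalues, if negative. This follows from the Wielandt–Hoffman inequality, and it is how `hydra` attains $\tau$.

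### 2.2 Networks and running times

For $\beta>0$, let $\mathcal N(\beta)$ be the class of networks with
$$\sqrt\kappa\,\max_{u,v}d_{uv}\le\beta\ln n.$$
We write $\Delta=\lfloor\beta\ln n/s\rfloor$ for the resulting bound on distances. One row of $A$ costs one breadth-first search, that is, time $O(m)$.

Time counts arithmetic operations on real numbers, with $O(r^3)$ charged for an $r\times r$ Eigenproblem. We do not analyze rounding errors. Constants may depend on $\kappa,d,\beta$, and $\tilde O$ hides logarithmic factors. "With high probability" (whp) means with probability $1-o(1)$.

The lower bounds use the following standard assumption, taken in the same model of computation.

**Orthogonal Vectors (OV) hypothesis.** For every $\delta>0$ there is a $c$ such that no bounded-error randomized algorithm decides in time $O(N^{2-\delta})$ whether two lists of $N$ vectors in $\{0,1\}^{\lceil c\ln N\rceil}$ contain an orthogonal pair, with one vector from each list.

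For the word RAM, this follows from the randomized Strong Exponential Time Hypothesis [16]. Our reductions also apply to word-RAM algorithms whose output entries have polylogarithmic length.

### 2.3 Connection to prior work and innovations

Related work falls into three groups.

- **Landmark methods**, such as `HyPy` [6] and `L-hydra` [11], use few rows of the distance matrix. `L-hydra` recovers exactly hyperbolic data from landmarks that do not lie in a hyperplane. Its guarantees do not compare the full strain with $\tau$.
- **Sampling methods for low-rank approximation** begin with Frieze, Kannan and Vempala [8], who assume that rows can be sampled according to their squared norms. For distance matrices, the triangle inequality removes this assumption [4, 9]. For positive semidefinite matrices, even relative error is possible in sublinear time [13]. The matrix $A$ is indefinite and satisfies no triangle inequality with a uniform constant, so these results do not apply.
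- **Diameter algorithms** achieve a factor of essentially $3/2$ in subquadratic time on sparse graphs, and a better factor would refute the OV hypothesis [3, 14]. A link to strain is visible in [12, Prop. 14]: as the curvature tends to $-\infty$, a unique farthest pair dominates the transformed matrix.

Our contribution is to locate the two curvatures at which a few hidden pairs of nodes become an obstacle. The main new tools are two procedures that find such pairs, in $A$ itself (Lemma A.3) and in the residual of an approximation (Lemma A.4), together with a network that hides such a pair behind a matrix of rank two.

Several ingredients are borrowed. The sampling steps follow [7, 8]. Lemma A.3 combines the dichotomy of [3, 14] with a distance oracle in the spirit of [2, 5]. Both hard networks start from the graph of [14], and the second stretches it by long paths, as in [1].

## 3. A subquadratic embedding method

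### 3.1 The algorithm

Random landmarks fail when a few entries carry much of the norm of a matrix. We say that a node set $H$ **$\gamma$-exposes** a symmetric matrix $E$ if
$$|H|\le n^{1-\gamma}\qquad\text{and}\qquad |E_{uv}|\le n^{-\gamma}\|E\|_F\quad\text{for all }u,v\notin H.$$

Put $\ell=\lceil\sqrt{\ln n}\rceil$. A **block model** consists of a partition of the nodes into at most $(\Delta+1)^\ell=n^{o(1)}$ classes, and a symmetric matrix $P=[\cosh(s\,z_{uv})]$. Here $z_{uv}\in\{0,\dots,\Delta\}$ depends only on the classes of $u$ and $v$.

> **Algorithm 1**
>
> **Input.** A network in $\mathcal N(\beta)$. Initially $B=0$.
>
> **Step A** (Prediction). Convert $B$ into a block model $P$ (Lemma A.5).
>
> **Step B** (Search). Find a set that exposes $E=A-P$ (Lemma A.3 or A.4).
>
> **Step C** (Sampling). Compute a low-rank approximation $\tilde E$ of $E$ from this set and further sampled rows (Lemma A.2).
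>
> **Step D** (Eigendecomposition). Let $B=XJX^\top$ be a nearest element of $\mathcal L_d$ to $P+\tilde E$.
>
> **Return** $X$.
>
> For relative error, Steps A–D are repeated a constant number of times. For absolute error, Steps B–D are run once with $P=0$.

The following theorems give the guarantees and their limits. The proofs are in Appendix A.

**Theorem 3.1 (Relative Error).** *Fix $\kappa>0$, $d\ge2$ and $\beta>0$.*

*(a) If $\beta<1$, there is a $\delta>0$ such that Algorithm 1 runs on $\mathcal N(\beta)$ in time $O(mn^{1-\delta})$ and whp returns $X$ with*
$$\operatorname{Strain}(X)\le(1+n^{-\delta})\,\tau.$$

*(b) Assume the OV hypothesis. Let $1\le\theta<\sqrt2$ and $\alpha<2\min(1,\beta)$. No algorithm running in time $O(n^\alpha)$ achieves $\operatorname{Strain}(X)\le\theta\tau$ with probability at least $2/3$ on every sparse network in $\mathcal N(\beta)$.*

**Theorem 3.2 (Absolute Error).** *Fix $\kappa>0$, $d\ge1$ and $\beta>0$.*

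*(a) If $\beta<3$, there is a $\delta>0$ such that Algorithm 1 runs on $\mathcal N(\beta)$ in time $O(mn^{1-\delta})$ and whp returns $X$ with*
$$\operatorname{Strain}(X)\le\tau+n^{-\delta}\|A\|_F.$$

*(b) Assume the OV hypothesis. Let $C\ge1$, $0\le\theta<1$ and $\alpha<2\min(1,\beta/3)$. No algorithm running in time $O(n^\alpha)$ achieves $\operatorname{Strain}(X)\le C\tau+\theta\|A\|_F$ with probability at least $2/3$ on every sparse network in $\mathcal N(\beta)$.*

### 3.2 Remarks on the two thresholds

Both constants have an informal explanation.

- **The constant 1.** Suppose that one mispredicted distance $T$ dominates the residual. Then at most about $e^{sT}\le n^\beta$ pairs are mispredicted at scale $T/2$ or above. For $\beta<1$, most nodes belong to no such pair, so a single midpoint bounds almost all distances between two classes at once.
- **The constant 3.** A pair at distance $T$ can be hidden only among nearly $n^2$ pairs at distance about $2T/3$ or more. It matters only if $e^{2sT}\gtrsim n^2e^{4sT/3}$, that is, if $sT$ is at least about $3\ln n$.

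## 4. Hard Networks

### 4.1 Construction

Let $\mathcal U,\mathcal V$ be lists of $N$ nonzero binary vectors of length $O(\ln N)$, and append the all-ones vector to each. For an integer $M\ge1$, define a bipartite graph $\Gamma$ as follows.

- Each vector is represented by $M$ *vector nodes*, its copies. Each side thus has $K=M(N+1)$ vector nodes.
- Each coordinate has one node, adjacent to the copies of all vectors with a $1$ in that coordinate.
- Each side has one *hub*, adjacent to all vector nodes of that side.

Distinct vector nodes have distance $2$, except that copies of an orthogonal pair in $\mathcal U\times\mathcal V$ have distance $4$. A vector node has distance at most $3$ from each coordinate and exactly $3$ from the opposite hub. The hubs have distance $4$, which is the diameter of $\Gamma$.

**The layered network $G_1$.** Its nodes are pairs $(x,i)$ with $x\in\Gamma$ and $|i|\le L$. Level $0$ contains all of $\Gamma$. Each negative level contains the vector nodes and hub of $\mathcal U$, and each positive level contains those of $\mathcal V$. We join $(x,i)$ to $(x,i+1)$, and to $(y,i)$ when $xy$ is an edge of $\Gamma$, whenever these nodes exist.

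**The stretched network $G_3$.** Replace each edge of $\Gamma$ by a path of length $L$, and attach a pendant path of length $L$ to each vector node.

### 4.2 Results and Discussion

We show in Appendix A.3 that a good embedding of either network reveals a unique orthogonal pair. Under the OV hypothesis, and for $d\ge2$, this gives the following answers to whether time $O(n^{2-\delta})$ suffices on sparse networks.

| Guarantee | $\beta<1$ | $1\le\beta<3$ | $\beta\ge3$ |
|---|---|---|---|
| $\theta\tau$, with $1<\theta<\sqrt2$ | yes | no | no |
| $\tau+\theta\lVert A\rVert_F$, with $0<\theta<1$ | yes | yes | no |

The lower bounds hold for every fixed curvature, including the value $\kappa=1$ used in [10], and they cover every way of selecting landmarks. The upper bounds are asymptotic. Our values of $\delta$ are small, and we make no claim about practical speed. The optimal exponents below the thresholds remain open, as does approximation within a factor $\theta\ge\sqrt2$ for $1\le\beta<3$.

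## Appendix A. Theoretical Results

Throughout, $n$ is sufficiently large, $\|\cdot\|_2$ is the spectral norm, and $E_u$ denotes row $u$ of $E$.

### A.1 Strain minimization from sampled rows

**Lemma A.1.** *If $B$ is a nearest element of $\mathcal L_d$ to a symmetric matrix $\tilde A$, then*
$$\|A-B\|_F\le\tau+2\sqrt{2k}\,\|A-\tilde A\|_2.$$

*Proof.* Let $B^*$ be optimal for $A$, and put $\sigma=\|A-B\|_F$. Expanding the squares and using the optimality of $B$ for $\tilde A$ gives
$$\sigma^2-\tau^2\le2\langle A-\tilde A,\,B^*-B\rangle.$$
The matrix $B^*-B$ has rank at most $2k$ and Frobenius norm at most $\sigma+\tau$. Hence the right side is at most $2\sqrt{2k}\,\|A-\tilde A\|_2(\sigma+\tau)$. ∎

**Lemma A.2.** *Let $0<\gamma<1$ and $\rho=\gamma/40$. Given a set $H$ that $\gamma$-exposes a symmetric matrix $E$, one can whp compute a symmetric matrix $\tilde E$ of rank at most $r=\lceil n^{5\rho}\rceil$, in factored form, with*
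$$\|E-\tilde E\|_2\le n^{-\rho}\|E\|_F.$$
*This uses $O(n^{1-\gamma/4})$ rows of $E$ and $O(n^{2-\gamma/8})$ further operations.*

*Proof.* The procedure is scale-invariant, so assume $\|E\|_F=1$. Put $p=n^{-\gamma/4}$.

*Finding heavy rows.* Call $u$ heavy if $|E_u|^2\ge n^{-\gamma/2}$. There are at most $n^{\gamma/2}$ heavy nodes. Read the rows in $H$, and each other row independently with probability $p$. By symmetry, for every $u\notin H$ we can compute
$$y_u=\sum_{v\in H}E_{uv}^2+\frac1p\sum_{v\notin H\text{ read}}E_{uv}^2.$$
This has mean $|E_u|^2$ and variance at most $n^{-2\gamma}|E_u|^2/p$. By Chebyshev's inequality, a heavy node has $y_u<n^{-\gamma/2}/2$ with probability at most $4n^{-5\gamma/4}$, so whp none does. Also $\sum_u y_u\le\ln n$ whp, so at most $2n^{\gamma/2}\ln n\le pn$ nodes reach that value. Adding to $H$ the $\lceil pn\rceil$ nodes with largest $y_u$ therefore gives a set $H'$ that contains all heavy nodes. We condition on this event.

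Let $W$ be diagonal, with $W_{uu}=1$ on $H'$. Its other diagonal entries are independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. For every fixed matrix $Y$ with $n$ rows,
$$\mathbb E\|Y^\top(W-I)E\|_F^2\le\frac1p\sum_{u\notin H'}|Y_u|^2|E_u|^2\le n^{-\gamma/4}\|Y\|_F^2.\tag{1}$$

*Finding a subspace.* Put $Z_0=W^{1/2}E$. Then $\mathbb E\|Z_0\|_F^2=1$, and (1) gives $\mathbb E\|Z_0^\top Z_0-E^2\|_F\le n^{-\gamma/8}$. Draw $r$ rows of $Z_0$ independently, with probabilities proportional to their squared lengths. Rescale each to squared length $\|Z_0\|_F^2/r$, and call the resulting matrix $Z$.

Given $Z_0$, the matrix $Z^\top Z$ is an average of $r$ independent matrices with mean $Z_0^\top Z_0$ and Frobenius norm $\|Z_0\|_F^2$. Thus
$$\mathbb E\|Z^\top Z-E^2\|_F\le n^{-\gamma/8}+r^{-1/2}=O(n^{-5\rho/2}).$$
Let the columns of $Q$ be an orthonormal basis of the row space of $Z$, and put $\Pi=QQ^\top$. If $\Pi x=0$, then $|Ex|^2=x^\top(E^2-Z^\top Z)x$. It follows that
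$$\mathbb E\|E-\Pi E\Pi\|_2\le2\,\mathbb E\|E(I-\Pi)\|_2=O(n^{-5\rho/4}).$$

*Estimating $E$ on the subspace.* Let $W'$ be an independent copy of $W$, and let $C$ be the symmetric part of $Q^\top W'EQ$. By (1),
$$\mathbb E\|C-Q^\top EQ\|_F^2\le rn^{-\gamma/4}=O(n^{-5\rho}).$$
Markov's inequality now proves the claim for $\tilde E=QCQ^\top$. Whp we read $O(pn)$ rows and use $O(pn^2r+nr^2)$ operations. ∎

### A.2 Finding the large entries

**Lemma A.3.** *For $\beta<3$ there is a $\gamma>0$ such that, on $\mathcal N(\beta)$, a set that $\gamma$-exposes $A$ can be found whp in time $O(mn^{1-\gamma})$.*

*Proof.* Choose $0<\varepsilon\le(3-\beta)/90$ with $1/\varepsilon$ an integer. Put
$$\gamma=\varepsilon^2/2,\qquad b=n^{\varepsilon^2},\qquad g=\lceil\varepsilon\Delta\rceil,\qquad h=2g+1.$$

*Local neighborhoods.* Call a node *crowded* if its ball of radius $g$ contains more than $b$ nodes. A truncated search decides this in time $O(b^2)$. Greedily choose a maximal set $\Lambda$ of crowded nodes at mutual distances greater than $2g$, running a full search from each. Their balls are disjoint, so $|\Lambda|\le n/b$. Call $w$ a *port* if some $p(w)\in\Lambda$ lies within distance $h$ of it. By maximality, all crowded nodes and their neighbors are ports.

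Let $d^\circ$ be the distance in the subgraph induced by the uncrowded nodes, with $d^\circ_{uu}=0$ for every $u$. Put $N(u)=\{w:d^\circ_{uw}\le\Delta\}$, so that $N(u)=\{u\}$ for crowded $u$. A path of length at most $\Delta$ splits into $1/\varepsilon$ pieces of length at most $g$. Therefore
$$|N(u)|\le b^{1/\varepsilon}=n^\varepsilon,\qquad w\in N(u)\iff u\in N(w).\tag{2}$$
All these sets and local distances can be computed in time $O(n^{1+\varepsilon}b)$.

Every shortest path from $u$ to $v$ has the following property.

(∗) *Either $v\in N(u)$ and $d^\circ_{uv}=d_{uv}$, or the path contains a port $w\in N(u)$ with $d^\circ_{uw}=d_{uw}$.*

Indeed, the first alternative holds if the path has no crowded node. Otherwise take the node before the first crowded one, or $u$ itself if $u$ is crowded.

Let $\hat d_{uv}$ be the minimum of $d^\circ_{uw}+h+d_{p(w)v}$ over all ports $w\in N(u)$, and of $d^\circ_{uv}$ if $v\in N(u)$. It can be evaluated in time $O(n^\varepsilon)$. By (∗) and the triangle inequality,
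$$d_{uv}\le\hat d_{uv}\le d_{uv}+2h.\tag{3}$$

*Counting distant pairs.* Let $T\ge0$ be the least integer with $\cosh(sT)>n^{-\gamma}\|A\|_F$, and call a pair *far* if its distance is at least $T$. We must mark an endpoint of every far pair, and may assume $T\le\Delta$. At most $4n^{2\gamma}e^{2s(T-t)}$ ordered pairs have distance at least $t$. Since $e^{4sh}=O(n^{24\varepsilon})$ and $e^{2sT/3}\le n^{2-60\varepsilon}$, we obtain
$$\#\{d_{uv}\ge T-2h\}=O(n^{25\varepsilon}),\qquad \#\{d_{uv}\ge\tfrac23T-2h\}=O(n^{2-35\varepsilon}).\tag{4}$$

Suppose for now that $T$ is known. Call $u$ *anchored* if there is a port $w(u)\in N(u)$ with $d^\circ_{u\,w(u)}\le T/3$.

*Anchored nodes.* For each $p\in\Lambda$, list the nodes at distance at least $\frac23T-h$ from $p$. For each anchored $u$, go through the list of $p(w(u))$, and mark $u$ if $\hat d_{uv}\ge T$ for some listed $v$. Every far partner of $u$ is listed, so every anchored endpoint of a far pair is marked. By (3) and (4), only $O(n^{25\varepsilon})\le n^{1-\varepsilon}$ nodes are marked.

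Each examined pair $(u,v)$ gives a pair $(w(u),v)$ at distance at least $\frac23T-2h$. By (2), each such pair arises at most $n^\varepsilon$ times. Hence the examinations take time $O(n^{2-33\varepsilon})$.

*Unanchored nodes.* If there are at most $n^{1-\varepsilon}$ unanchored nodes, mark them all, and we are done. Otherwise draw $\lceil n^{3\varepsilon}\rceil$ uniformly random nodes, and mark everything at distance at least $\frac23T-1$ from one of them. By (4), the expected number of marks is $O(n^{1-32\varepsilon})$, so whp there are at most $n^{1-\varepsilon}$.

Let $(u,v)$ be far and let $x$ be unanchored. We claim that some $x'\in N(x)$ has distance at least $\frac23T-1$ from $u$ or from $v$. If $d_{xv}\ge\frac23T$, take $x'=x$. Otherwise let $x'$ lie $\min(\lfloor T/3\rfloor,d_{xv})$ steps along a shortest path from $x$ to $v$. As $x$ is unanchored, (∗) gives $x'\in N(x)$. Moreover $d_{x'v}\le T/3+1$, and hence $d_{x'u}\ge\frac23T-1$.

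By (2), at least $n^{1-2\varepsilon}$ distinct nodes $x'$ arise in this way. The sample misses all of them with probability at most $\exp(-n^\varepsilon)$. Thus whp every far pair has a marked endpoint.

*Unknown $T$.* Try all $T\le\Delta$. Abandon a trial if its examinations exceed $n^{2-\varepsilon}$ operations or if it marks more than $2n^{1-\varepsilon}$ nodes. The correct trial survives whp. The union of the marks from surviving trials has size at most $n^{1-\gamma}$, and the total time is $\tilde O(mn/b)$. ∎

**Lemma A.4.** *Let $\beta<1$ and $\gamma=(1-\beta)/6$. Given a network in $\mathcal N(\beta)$ and a block model $P$, a set that $\gamma$-exposes $E=A-P$ can be found whp in time $mn^{o(1)}$.*

*Proof.* Write $z(U,U')$ for the predicted distance between the classes $U$ and $U'$. Call a set *small* if it has at most $n^{1-2\gamma}$ nodes. Let $H$ be the union of the small sets among the following.

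1. Each class.
2. For each ordered pair of classes, the set of $v\in U'$ whose distance from the set $U$ is less than $z(U,U')$.
3. For each ordered pair of classes and each $1\le T\le\Delta$, the following set, if it is defined. Put $a=\lceil(T-1)/2\rceil$ and $a'=\lfloor(T-1)/2\rfloor$. Draw $u_0\in U$ and $v_0\in U'$ uniformly. If $d_{u_0v_0}<T$, choose $w$ on a shortest path between them with $d_{u_0w}\le a$ and $d_{v_0w}\le a'$, and take
$$\{u\in U:d_{uw}>a\}\cup\{v\in U':d_{vw}>a'\}.$$

There are $n^{o(1)}$ sets, and each costs $O(1)$ searches. For set 2, the search starts from all of $U$ at once. This proves the time bound and $|H|\le n^{1-\gamma}$.

Call $(u,v)$ *wrong at level $j$* if $d_{uv}\ne z_{uv}$ and $\max(d_{uv},z_{uv})=j$. As both numbers are integers, there is a constant $c=c(\kappa)>0$ with
$$ce^{sj}\le|E_{uv}|\le e^{sj}.$$

Let $(u^*,v^*)\in U\times U'$ satisfy $|E_{u^*v^*}|>n^{-\gamma}\|E\|_F$, and let $T$ be its level. We must show that $H$ contains $u^*$ or $v^*$, and may assume that neither class is small. The number of wrong pairs of level at least $T/2$ is at most
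$$c^{-2}e^{-sT}\|E\|_F^2\le c^{-2}n^{2\gamma}e^{sT}=O(n^{1-4\gamma}).$$
Call a node *clean* if it belongs to no such pair. The nodes that are not clean form a small set.

If $d_{u^*v^*}<z(U,U')=T$, then set 2 contains $v^*$ and no clean node. Hence $v^*\in H$.

Otherwise $d_{u^*v^*}=T>z(U,U')$. The nodes $u_0,v_0$ drawn for $(U,U',T)$ are clean with probability $1-O(n^{-2\gamma})$. Whp this holds simultaneously for all of the $n^{o(1)}$ relevant triples. Since $a'+1\ge T/2$, every clean node $u$ satisfies
$$d_{ux}\le t\iff z_{ux}\le t\qquad\text{for all nodes $x$ and all integers $t\ge a'$}.\tag{5}$$
With $t=T-1$, this gives $d_{u_0v_0}<T$, so $w$ is defined. With $t=a$, it gives first $z_{u_0w}\le a$, and then $d_{uw}\le a$ for every clean $u\in U$. In the same way, $d_{vw}\le a'$ for every clean $v\in U'$. Thus set 3 contains no clean node and is small. It contains $u^*$ or $v^*$, because $a+a'<d_{u^*v^*}$. ∎

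**Lemma A.5.** *Given a network in $\mathcal N(\beta)$ and $B\in\mathcal L_d$ in factored form, one can whp find in time $mn^{o(1)}$ a block model $P$ with*
$$\|A-P\|_F\le(\ln n)\,\|A-B\|_F.$$

*Proof.* Put $R=A-B$. Choose $Q\in\mathbb R^{n\times k}$ with orthonormal columns and $B=BQQ^\top$. Draw landmarks $v_1,\dots,v_\ell$ independently with probabilities $\pi_v=|Q_v|^2/k$, and set
$$W=\frac1\ell\sum_{i=1}^\ell\frac{e_{v_i}e_{v_i}^\top}{\pi_{v_i}},\qquad\Sigma=Q^\top WQ.$$
By independence, $\mathbb E\|\Sigma-I\|_F^2\le k^2/\ell$. By convexity, $\mathbb E\|RWQ\|_F^2\le k\|R\|_F^2$. Hence whp $\|\Sigma^{-1}\|_2\le2$ and $\|RWQ\|_F\le\sqrt\ell\,\|R\|_F$. In that case
$$Y:=AWQ\Sigma^{-1}Q^\top=B+RWQ\Sigma^{-1}Q^\top$$
satisfies $\|A-Y\|_F\le3\sqrt\ell\,\|R\|_F$.

Partition the nodes by their vectors of distances to the landmarks. There are at most $(\Delta+1)^\ell$ classes, and the rows of $Y$ are constant on each. Let $\Pi$ be the orthogonal projection that averages over classes. Since $A$ is symmetric,
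$$\|A-\Pi A\Pi\|_F\le2\|A-\Pi A\|_F\le2\|A-Y\|_F.$$
For each unordered pair of classes, let $z(U,U')$ be the distance of a uniformly random pair in $U\times U'$. The resulting block model satisfies
$$\mathbb E\|A-P\|_F^2=2\|A-\Pi A\Pi\|_F^2\le72\,\ell\,\|R\|_F^2.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2(a).* Apply Lemma A.3, then Lemma A.2 with $E=A$, and then Lemma A.1 with $\tilde A=\tilde E$. The strain is at most $\tau+2\sqrt{2k}\,n^{-\rho}\|A\|_F$. Step D acts on a factored matrix of rank at most $r$ and costs $O(nr^2)$. Since $m\ge n-1$, the total time is $O(mn^{1-\gamma/8})$. Take $\delta=\rho/2$. ∎

*Proof of Theorem 3.1(a).* Let $\sigma_i$ be the strain after $i$ rounds, so that $\sigma_0=\|A\|_F\le n^2$. Lemmas A.5, A.4, A.2 and A.1 give whp
$$\sigma_{i+1}\le\tau+2\sqrt{2k}\,n^{-\rho}(\ln n)\,\sigma_i\le\tau+n^{-\rho/2}\sigma_i.$$
After $\lceil6/\rho\rceil$ rounds, the strain is at most $\tau/(1-n^{-\rho/2})+1/n$.

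To absorb the last term, apply Lemma A.5 to an optimal $B$. It shows that some block model has $\|A-P\|_F\le\tau\ln n$. One of its classes contains two nodes $u\ne v$. For these, $P_{uu}=P_{uv}$, whereas $A_{uv}-A_{uu}\ge\cosh s-1$. Hence $\tau=\Omega(1/\ln n)$, and the error bound holds with $\delta=\rho/3$.

The matrix $P+\tilde E$ is available in factored form and has rank at most $r+n^{o(1)}$. Each round therefore takes time $O(mn^{1-\gamma/8})$. ∎

### A.3 Lower bounds

*Proof of Theorems 3.1(b) and 3.2(b).* Let $\beta^*=1$ for the first theorem and $\beta^*=3$ for the second. The classes $\mathcal N(\beta)$ are nested, so we may assume $\beta\le\beta^*$. The output has $n$ rows, so we may also assume $\alpha\ge1$. Choose $\nu$ with
$$\alpha/2<\nu<\beta/\beta^*,$$
and put $M=\lceil N^{1/\nu-1}\rceil$ in Section 4.1. Then $K=\Theta(N^{1/\nu})$ and $M=\Theta(K^{1-\nu})$.

Below we take $L=\Theta(\ln K)$. Both networks then have $K\le n=\tilde O(K)$ and $m=O(n)$, with constants depending also on the $c$ of the OV hypothesis. We show that the assumed algorithm solves OV in time $\tilde O(N^{\alpha/\nu})$ for every $c$. This is a contradiction, since $\alpha/\nu<2$.

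*Isolating a pair.* Instances containing a zero vector are trivial. For the others we use the isolation idea of [15]. For each list independently, choose an integer $0\le i\le\log_2N+2$ uniformly. Keep each vector with probability $2^{-i}$, and replace the rest by the all-ones vector.

Among $t$ given vectors, exactly one survives with probability at least $1/8$ when $2^{-i}t\in[1/4,1/2]$. Apply this first to the members of $\mathcal U$ that have an orthogonal partner, and then to the partners of the survivor. If an orthogonal pair exists, exactly one remains with probability $\Omega(1/\ln^2N)$. We can repeat the experiment $O(\ln^3N)$ times and verify all proposed pairs. It therefore suffices to find the pair $(u^*,v^*)$ when it is unique.

*Reading off the pair.* We will assign disjoint node sets $I(u)$ to the vectors and identify a matrix
$$S=\lambda(ab^\top+ba^\top),$$
where $\lambda>0$, and $a,b$ are unit vectors supported on $I(u^*)$ and $I(v^*)$ respectively. With $e_\pm=(a\pm b)/\sqrt2$,
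$$S=\lambda e_+e_+^\top-\lambda e_-e_-^\top\in\mathcal L_1,\qquad\|S\|_F=\sqrt2\,\lambda.$$
Suppose we know a symmetric matrix $Z$ of bounded rank, in factored form, with
$$\|S-Z\|_F\le\theta'\|S\|_F\quad\text{for a constant }\theta'<1.\tag{6}$$
Then $\|Z\|_F\le2\|S\|_F$, while the restriction of $Z$ to the support of $S$ has norm at least $(1-\theta')\|S\|_F$. By symmetry, the rows in $I(u^*)$ carry at least a fraction $(1-\theta')^2/8$ of $\|Z\|_F^2$. Only $O(1)$ vectors have this property. All row norms of $Z$ can be computed in time $O(n)$, and each candidate can be tested in time $\tilde O(N)$. It remains to obtain (6).

*The layered network.* Take $L=\lfloor\beta\ln K/(2s)\rfloor-2$. In $G_1$,
$$d_{(x,i),(y,j)}=d^\Gamma_{xy}+|i-j|.\tag{7}$$
The right side is a lower bound because each edge changes only one component. If $0$ lies between $i$ and $j$, endpoints included, it is attained by crossing $\Gamma$ at level $0$. Otherwise $x$ and $y$ lie in the star of one hub, which is isometric in $\Gamma$. By (7), the diameter is at most $2L+4$, so $G_1\in\mathcal N(\beta)$.

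Let $\omega_x=1$ for vector nodes and $\omega_x=2$ otherwise. Let $B_0\in\mathcal L_1$ be the Lorentzian Gram matrix of the points $e^{s\omega_x}(\cosh si,\sinh si)$. Its entries are $e^{s(\omega_x+\omega_y)}\cosh(s(i-j))$. The entries of $A-B_0$ are of three kinds.

- If $d^\Gamma_{xy}=\omega_x+\omega_y$, the entry is $O(1)$, by (7).
- If $x$ and $y$ are copies of $u^*$ and $v^*$, the entry is $\frac12(e^{4s}-e^{2s})e^{s|i|}e^{s|j|}+O(1)$.
- Otherwise $x=y$, or one of them is a coordinate, or they are a hub and a vector node of the same side. There are $\tilde O(K)$ such entries. Each has $|i-j|\le L$ and is therefore $O(K^{\beta/2})$.

Let $I(u)$ consist of all $(x,i)$ with $x$ a copy of $u$. The main terms of the second kind form a matrix $S$ as above. Since $\nu<\beta\le1$,
$$A=B_0+S+R,\qquad\lambda=\Theta(MK^\beta)=\Theta(K^{1+\beta-\nu}),\qquad\|R\|_F=\tilde O(K)=o(\lambda).$$
As $B_0-\lambda e_-e_-^\top\in\mathcal L_2\subseteq\mathcal L_d$, we have $\tau\le(1+o(1))\lambda$. If $\operatorname{Strain}(X)\le\theta\tau$, then $Z=XJX^\top-B_0$ satisfies
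$$\|S-Z\|_F\le\theta\tau+\|R\|_F\le\big(\theta/\sqrt2+o(1)\big)\|S\|_F.$$
The matrix $B_0$ does not depend on the hidden pair, so $Z$ is known. This gives (6) and proves Theorem 3.1(b).

*The stretched network.* Take $L=\lfloor\beta\ln K/(6s)\rfloor$. Give every node of $G_3$ an *owner*, which is a vector node within distance $L$. A vector node owns itself, its pendant path and the interior nodes of its subdivided edges. Coordinates and hubs are owned by a copy of an appended all-ones vector adjacent to them in $\Gamma$. It follows that the diameter is at most $6L$, so $G_3\in\mathcal N(\beta)$.

Let $I(u)$ consist of the copies of $u$ together with their pendant paths. Pairs of nodes are of three kinds.

- Unless their owners are a copy of $u^*$ and a copy of $v^*$, their distance is at most $4L$.
- If they lie in $I(u^*)$ and $I(v^*)$, at depths $i$ and $j$ on their pendant paths, their distance is exactly $4L+i+j$.
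- In each of the remaining $\tilde O(M^2)$ pairs, one node is interior to a subdivided edge. It is within $L$ of a coordinate or hub, which is within $3L$ of the other owner. Their distance is therefore at most $5L$.

The terms $\frac12e^{s(4L+i+j)}$ from the second kind form a matrix $S$ as above, with $\lambda=\Theta(MK^\beta)=\Theta(K^{1+\beta-\nu})$. Since $\nu<\beta/3$,
$$\|A-S\|_F=\tilde O\big(K^{1+2\beta/3}+MK^{5\beta/6}\big)=o(\lambda).$$
As $S\in\mathcal L_1$, this gives $\tau=o(\lambda)$ and $\|A\|_F=(1+o(1))\|S\|_F$. If $\operatorname{Strain}(X)\le C\tau+\theta\|A\|_F$, then $Z=XJX^\top$ satisfies $\|S-Z\|_F\le(\theta+o(1))\|S\|_F$. This gives (6) and proves Theorem 3.2(b). ∎
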